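# Limits of Semidefinite Tightness in Orthogonal Trace-Sum Maximization with a Misspecified Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite relaxation of orthogonal trace-sum maximization (OTSM) with $n$ blocks is known to be tight under Gaussian noise of level $\sigma\lesssim\sqrt{n/\log n}$, provided the fitted rank $r$ equals the rank $k$ of the signal. We study how far this guarantee extends to $r\ne k$, for fully observed data and blocks of a fixed common dimension.

Suppose first that the $k$ factors are equally strong and $0<\sigma=o(\sqrt n)$. For $r>k$ and for $2\le r<k$, the relaxation is not tight with high probability, *however small $\sigma$ is*. For $r=k+1$, neither is the sum-of-squares relaxation of degree $n^{\delta}$, for some $\delta>0$. For $r=1$, $k=2$ and fixed $\sigma$, the probability of tightness tends to $e^{-\sigma^2/2}$.

For $r<k$, arbitrary fixed strengths of the fitted factors, and $\sigma=o(\sqrt{n/\log n})$, we find the eigengap threshold for tightness with its exact constant. It has order $\sigma/\sqrt n$ if the weakest fitted strength is repeated, and order $\sigma^2/n$ otherwise.

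## 1. Introduction

Orthogonal trace-sum maximization aligns $n$ data sets in a common $r$-dimensional space. It includes generalized canonical correlation analysis (CCA) and Procrustes analysis (Won et al., 2021). Given a symmetric matrix $C$ with $d\times d$ blocks $C_{ij}$, the problem is

$$\mathrm{OPT}=\max\ \sum_{i,j=1}^n\operatorname{tr}(O_i^\top C_{ij}O_j)\quad\text{s.t.}\quad O_i\in O_{d,r},\ i\in[n],\tag{OTSM}$$

where $O_{d,r}=\{O\in\mathbb R^{d\times r}:O^\top O=I_r\}$. Its semidefinite relaxation (SDR) is

$$\mathrm{SDP}=\max_{U\succeq0}\ \langle C,U\rangle\quad\text{s.t.}\quad U_{ii}\preceq I_d,\ \operatorname{tr}U_{ii}=r,\ i\in[n].\tag{1}$$

We call the SDR *tight* if $\mathrm{SDP}=\mathrm{OPT}$.

The standard generative model is $C_{ij}=G_iG_j^\top+\sigma W_{ij}$, with $G_i\in O_{d,r}$ and Gaussian $W$. In this model, Zhang (2019) and Won et al. (2022) proved tightness for $\sigma\lesssim n^{1/4}$. The manuscript *Nearly Optimal Bounds for Orthogonal Trace-Sum Maximization* (Anonymous, n.d.) raised the bound to $\sigma\lesssim\sqrt{n/\log n}$.

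In these results, $r$ is both an input chosen by the analyst and the rank of the unknown signal. For synchronization over the orthogonal group, the two agree automatically. For rectangular blocks they need not, and in CCA one often fits only the leading factors. We therefore ask

> how much of the tightness guarantee survives when the fitted rank differs from the rank of the signal.

We use the same model with a signal of rank $k$:

$$C_{ij}=G_iDG_j^\top+\sigma W_{ij},\qquad G_i\in O_{d,k},\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_k),\tag{2}$$

where $\mu_1\ge\dots\ge\mu_k\ge0$ are the strengths of the factors. The standard data correspond to $D=I_k$.

Without noise, the SDR is tight for every $r$, and both values equal $n^2\sum_{a\le\min(r,k)}\mu_a$. One might therefore expect a wrong rank to cost little. We show that it can remove the entire noise tolerance.

### 1.1. Main Contributions

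Throughout, $d,k,r$ are fixed, all blocks are observed, and $n\to\infty$.

C.1 **The guarantee does not extend to a wrong rank.** Let $D=I_k$ and $0<\sigma=o(\sqrt n)$. If $r\ge2$ and $r\neq k$, the SDR is not tight with high probability. If $r=1<k$, tightness is lost at constant $\sigma$, with an explicit limit law.

C.2 **Sharp eigengap threshold.** Let $r<k$, fix $\mu_1\ge\dots\ge\mu_r=1$, and let $\sigma=o(\sqrt{n/\log n})$. We find the eigengap at which tightness begins, including its constant. Above this gap, the tightness guarantee does extend.

C.3 **Size of the failure.** For $D=I_k$, $r<k$ and $0<\sigma=o(\sqrt n)$, we compute $\mathrm{SDP}-\mathrm{OPT}$ up to $o(\sigma^2n)$. For $r>k$, fixed $D\succ0$ and $0<\sigma\le c_0\sqrt n$, this difference is at least a constant times $\sigma n^{3/2}$. When $r=k+1$, the latter bound persists for sum-of-squares relaxations of degree $n^\delta$.

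### 1.2. Related Work

**Tightness.** The bounds $n^{1/4}$ and $\sqrt{n/\log n}$ first appeared for phase synchronization (Bandeira et al., 2017; Zhong & Boumal, 2018). Ling (2022) obtained the latter for the orthogonal group. Cifuentes et al. (2022) give general conditions under which tightness survives small perturbations. Our examples show that it can be unstable in OTSM.

The closest earlier result we know that applies to (2) is the deterministic theorem of Zhang (2019); see also Won et al. (2022). Zhang's theorem requires a perturbation of norm $O(n^{3/4})$. Treating the unfitted factors as noise, it allows strengths $\mu_{r+1}=O(n^{-1/4})$. Theorem 3.3 allows $\mu_{r+1}$ to approach $\mu_r$ and has a matching converse.

**Techniques.** The dual certificate is due to Won et al. (2021). Our blockwise estimate adapts the leave-one-out argument of Zhong & Boumal (2018), which Anonymous (n.d.) also uses. The Fantope is the convex hull of the rank-$r$ projections (Overton & Womersley, 1992), and Vu et al. (2013) used projection onto it for sparse PCA.

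For $r>k$ we reduce to a spin glass. We then use a leading-eigenspace construction in the manner of Montanari & Sen (2016), together with the sum-of-squares lower bound of Ghosh et al. (2020).

**Notation.** We stack blocks as $X=(X_1;\dots;X_n)$ and write $\operatorname{av}_i=\frac1n\sum_i$. Set
$$\|X\|_{\rm av}^2=\operatorname{av}_i\|X_i\|_F^2,\qquad \|X\|_\infty=\max_i\|X_i\|_F,\qquad \operatorname{sym}X=\tfrac12(X+X^\top).$$
Eigenvalues $\lambda_a(\cdot)$ are in decreasing order. The operator norm, nuclear norm and smallest singular value are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\sigma_{\min}(\cdot)$.

"With high probability" (w.h.p.) means with probability tending to one. For random quantities, $O(a_n)$ means bounded w.h.p. by a constant times $a_n$, and $o(a_n)$ refers to convergence in probability.

## 2. Preliminaries

### 2.1. Background

Generalized CCA applies (OTSM) to the cross products $C_{ij}=A_i^\top A_j$ of $n$ data matrices. Suppose the data share $k$ orthonormal latent factors, so that $A_i=SD^{1/2}G_i^\top$ with $S^\top S=I_k$. Then $A_i^\top A_j=G_iDG_j^\top$, which is the signal in (2). The data determine $k$, whereas the analyst chooses $r$.

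### 2.2. Problem Setting

Let $\max(k,r)\le d$, and write (2) as $C=GDG^\top+\sigma W$ with $G$ deterministic. The noise $W$ has the law $\mathrm{GOE}(nd)$ of $(X+X^\top)/\sqrt2$, where $X$ has independent standard Gaussian entries. The noise level is any sequence $\sigma=\sigma_n>0$. Define

$$s=\frac{\sigma}{\sqrt n},\qquad B=\frac{G^\top WG}{n},\qquad H=\frac{G^\top CG}{n^2}=D+\frac\sigma nB.\tag{3}$$

Thus $H$ is the normalized compression of the data to the signal space, and $B\sim\mathrm{GOE}(k)$. We abbreviate $\lambda_a=\lambda_a(H)$.

**Assumption 2.1** (Underestimated rank). We have $r<k$. The fitted strengths $\mu_1\ge\dots\ge\mu_r=1$ are fixed, while $\mu_{r+1},\dots,\mu_k\in[0,1]$ may depend on $n$.

Under this assumption, let $m$ be the multiplicity of $1$ among $\mu_1,\dots,\mu_r$, and put

$$D_r=\operatorname{diag}(\mu_1,\dots,\mu_r),\qquad \Delta=1-\mu_{r+1},\qquad\gamma=\lambda_r-\lambda_{r+1},\qquad h=\sum_{a\le r}\lambda_a.$$

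### 2.3. Dual Certificate

A maximizer $O$ of (OTSM) satisfies $(CO)_i/n=O_i\Lambda_i$ with $\Lambda_i$ symmetric. Let $\tau_i=\lambda_{\min}(\Lambda_i)$ and

$$T_i=O_i\Lambda_iO_i^\top+\tau_i(I-O_iO_i^\top),\qquad L=\operatorname{BlkDiag}(T_1,\dots,T_n)-C/n.\tag{4}$$

Then $LO=0$. The following lemma is essentially in Won et al. (2021, Section 2.3). Appendix A proves the form we need.

**Lemma 2.2.** *Let $r<d$. The SDR is tight if and only if $L\succeq0$. If, in addition, $\dim\ker L=r$, then $OO^\top$ is its unique solution.*

## 3. Main Results

We first state what happens for the standard data.

**Theorem 3.1** (Overall). *Let $D=I_k$ and $0<\sigma=o(\sqrt n)$.*

*(1) If $r>k$ or $2\le r<k$, then w.h.p. the SDR is not tight.*

*(2) If $r=1<k$ and $\sigma\to\sigma_\infty\in[0,\infty]$, then*
$$\mathbb P(\text{the SDR is tight})\to\mathbb P\big(\lambda_1(B)-\lambda_2(B)>2\sigma_\infty\big).$$
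*For $k=2$, this limit is $e^{-\sigma_\infty^2/2}$.*

*(3) If $r=k+1$, then w.h.p. the sum-of-squares relaxation of degree $n^\delta$ is not tight, where $\delta>0$ is a constant.*

*Remark* 3.2.

- Part (1) puts no lower bound on $\sigma_n>0$. It holds, for example, when $\sigma_n=e^{-n}$.
- Anonymous (n.d.) proves tightness at $r=k$. Hence, for $D=I_k$ and $1\ll\sigma\ll\sqrt{n/\log n}$, the true rank is w.h.p. the only $r\in\{1,\dots,d\}$ at which the SDR is tight.

### 3.1. Underestimated Rank

#### 3.1.1. THE EIGENGAP THRESHOLD

Let $\kappa_m=\mathbb E\,\lambda_1(\operatorname{sym}X)$, where $X$ is an $m\times m$ standard Gaussian matrix. For example, $\kappa_2=\sqrt\pi/2$. When $m=1$, let

$$c_D=2+\sum_{a<r}\frac{(2\mu_a^2-1)(\mu_a^2+1)}{\mu_a^3(\mu_a-1)(\mu_a+1)^2}.\tag{5}$$

The critical gap is

$$\theta=\begin{cases}\kappa_m\,\sigma/\sqrt n,&m\ge2,\\ c_D\,\sigma^2/n,&m=1.\end{cases}$$

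**Theorem 3.3** (Sharp threshold). *Suppose Assumption 2.1 holds and $0<\sigma=o(\sqrt{n/\log n})$. For each fixed $\varepsilon\in(0,1)$, both of the following implications hold w.h.p.*

*(1) If $\gamma\ge(1+\varepsilon)\theta$, the SDR is tight and has a unique solution.*

*(2) If $\gamma\le(1-\varepsilon)\theta$, the SDR is not tight.*

**Corollary 3.4.** *Under the same conditions, suppose that $m\ge2$, or that $m=1$ and $n\Delta\to\infty$. Set*
$$\sigma_*=\frac{\Delta\sqrt n}{\kappa_m}\quad(m\ge2),\qquad\qquad\sigma_*=\sqrt{\frac{\Delta n}{c_D}}\quad(m=1).$$
*The SDR is tight w.h.p. if $\sigma\le(1-\varepsilon)\sigma_*$. It is not tight w.h.p. if $\sigma\ge(1+\varepsilon)\sigma_*$.*

The two scales arise from the form of (4). The certificate assigns the value $\tau_i$ to every unused direction of block $i$, so an unfitted factor competes with the average of the $\tau_i$. If the smallest fitted strength is repeated, noise splits it in each block and lowers this average at first order in $s$. If it is simple, the first-order terms cancel and the second-order terms decide.

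#### 3.1.2. LOCATING THE MAXIMIZER

The gap may vanish, so a maximizer need not be close to any prescribed $r$ factors. We instead describe it through $H$, with errors that do not depend on the gap.

**Lemma 3.5.** *Suppose Assumption 2.1 holds and $s\to0$. There is a constant $v=v(d,D_r)$, equal to $dr-r(r+1)/2$ when $D_r=I_r$, such that*
$$\mathrm{OPT}/n^2=h+vs^2+o(s^2).$$
*After a global right rotation, every maximizer has the form $O=GA+\xi$ with $G^\top\xi=0$ and $\|\xi\|_{\rm av}=O(s)$. The polar factor $\bar A\in O_{k,r}$ of $A$ satisfies $A=\bar A+O(s^2)$ and*

$$\begin{gathered}\bar A^\top H\bar A=\operatorname{diag}(\lambda_1,\dots,\lambda_r)+o(s^2),\qquad H\bar A=\bar AD_r+o(s),\\ \max_{\|w\|=1,\ \bar A^\top w=0}w^\top Hw=\lambda_{r+1}+o(s^2).\end{gathered}\tag{6}$$

**Lemma 3.6** (Blockwise control). *If also $s\sqrt{\log n}\to0$, then*
$$\|O-G\bar A\|_\infty=o(1),\qquad\|CO/n-G\bar AD_r\|_\infty=o(1).$$

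#### 3.1.3. REDUCING THE CERTIFICATE

Let $\Pi=I-GG^\top/n$. Eliminating the range of $\Pi$ reduces $L$ to the $k\times k$ Schur complement

$$N=\tfrac1nG^\top LG-\tfrac1n(\Pi LG)^\top(\Pi L\Pi)^{-1}(\Pi LG),\tag{7}$$

where the inverse is taken on the range of $\Pi$.

**Proposition 3.7.** *Under the conditions of Theorem 3.3, w.h.p. $\Pi L\Pi$ is positive definite on the range of $\Pi$ and $N\bar A=0$. Moreover,*
$$\min_{\|w\|=1,\ \bar A^\top w=0}w^\top Nw=\gamma-\theta+o(\theta).$$

#### 3.1.4. THE RELAXATION GAP

Let $\mathcal F=\{P\in\mathbb R^{k\times k}:0\preceq P\preceq I,\ \operatorname{tr}P=r\}$ be the Fantope.

**Theorem 3.8.** *Let $D=I_k$, $r<k$ and $0<\sigma=o(\sqrt n)$. Then*

$$\frac{\mathrm{SDP}-\mathrm{OPT}}{\sigma^2n}=\frac{r(r+1)}2+\max_{P\in\mathcal F}\left\{\frac{\langle B,P\rangle-\sum_{a\le r}\lambda_a(B)}\sigma-\frac{\|P\|_F^2}r\right\}+o(1).\tag{8}$$

*Every solution $U$ of (1) satisfies*
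$$G^\top UG/n^2=\operatorname{Proj}_{\mathcal F}\big(rB/(2\sigma)\big)+o(1),$$
*where the projection is Euclidean.*

Taking $P$ to be the leading rank-$r$ eigenprojection of $B$ shows that (8) is at least $(r-1)(r+2)/2-o(1)$. If $\sigma\to\infty$, then (8) tends to $r(r+1)/2-r/k$ and $G^\top UG/n^2\to(r/k)I_k$. In that regime, the relaxation spreads its weight evenly over all $k$ factors.

### 3.2. Overestimated Rank

When $r>k$, the extra columns fit pure noise. Reducing $\sigma$ only rescales that part of the objective, so it does not restore tightness.

The degree-$\ell$ sum-of-squares relaxation maximizes $\tilde{\mathbb E}\langle O,CO\rangle$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$. These functionals satisfy $\tilde{\mathbb E}1=1$, are nonnegative on squares, and vanish on multiples of the entries of $O_i^\top O_i-I_r$.

**Theorem 3.9.** *Let $r>k$ and fix $D\succ0$. Let $X$ be a $(d-k)\times(r-k)$ standard Gaussian matrix, and set*
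$$\eta=(r-k)\sqrt{d-k}-\mathbb E\|X\|_*.$$
*Then $\eta>0$, and there is $c_0>0$ such that, for $0<\sigma\le c_0\sqrt n$, w.h.p.*
$$\mathrm{SDP}-\mathrm{OPT}\ge\eta\,\sigma n^{3/2}.$$
*If $r=k+1$, the same bound holds for the sum-of-squares relaxation of degree $n^\delta$, for a constant $\delta>0$.*

### 3.3. Other Degree-Two Relaxations

One could instead lift to $\operatorname{vec}(O)\operatorname{vec}(O)^\top$ and impose positive semidefiniteness, together with every valid convex constraint on the lift of each single block. This does not avoid our lower bounds.

Indeed, let $U$ be feasible for (1). Each $U_{ii}$ is a convex combination of projections $QQ^\top$ with $Q\in O_{d,r}$. Averaging $\operatorname{vec}(QR)\operatorname{vec}(QR)^\top$ over Haar-distributed $R\in O_{r,r}$ gives $I_r\otimes QQ^\top/r$. Hence $I_r\otimes U/r$ is feasible for the larger relaxation, and its value is $\langle C,U\rangle$.

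## 4. Examples

Take $r=2$, $k=3$ and $\Delta=n^{-1/2}$.

**Repeated fitted strength.** For $D=\operatorname{diag}(1,1,1-\Delta)$, Corollary 3.4 gives the constant threshold $\sigma_*=2/\sqrt\pi$.

**Distinct fitted strengths.** For $D=\operatorname{diag}(2,1,1-\Delta)$, we have $c_D=179/72$ and $\sigma_*=\sqrt{72/179}\,n^{1/4}$. Strengthening the first factor raises the tolerance by a power of $n$, although the gap is unchanged.

**Accuracy without tightness.** In both examples, the maximizer consistently estimates the first two factors, up to a global rotation, whenever $\sigma=O(n^{1/4})$. To see this, let $P_0=\operatorname{diag}(1,1,0)$ and $\bar P=\bar A\bar A^\top$. By (3) and (6),
$$\tfrac\Delta2\|P_0-\bar P\|_F^2\le\langle D,P_0-\bar P\rangle\le o(s^2)+O(\sigma\|B\|_F/n)=o(\Delta).$$
In the first example, the SDR therefore fails over a polynomially wide range of noise levels at which the estimator remains consistent.

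## 5. Conclusion

The $\sqrt{n/\log n}$ tightness guarantee depends on the choice of rank. For equally strong factors it holds only at $r=k$. For an underestimated rank and $\sigma=o(\sqrt{n/\log n})$, it extends down to the eigengap $\theta$ and no further.

Our results concern relaxations with fixed, equal block dimensions and full observation. We do not analyze the generalized power method or random sampling, and we do not sharpen the logarithmic factor at $r=k$.

## References

Anonymous. Nearly optimal bounds for orthogonal trace-sum maximization. Manuscript submitted to ICML, n.d.

Bandeira, A. S., Boumal, N., and Singer, A. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.*, 2017.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Cifuentes, D., Agarwal, S., Parrilo, P. A., and Thomas, R. R. On the local stability of semidefinite relaxations. *Math. Program.*, 2022.

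Ghosh, M., Jeronimo, F. G., Jones, C., Potechin, A., and Rajendran, G. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. *FOCS*, 2020. arXiv:2009.01874.

Ling, S. Improved performance guarantees for orthogonal group synchronization via generalized power method. *SIAM J. Optim.*, 2022.

Montanari, A. and Sen, S. Semidefinite programs on sparse random graphs and their application to community detection. *STOC*, 2016.

Overton, M. L. and Womersley, R. S. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM J. Matrix Anal. Appl.*, 1992.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Vu, V. Q., Cho, J., Lei, J., and Rohe, K. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.

Won, J.-H., Zhou, H., and Lange, K. Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality. *SIAM J. Matrix Anal. Appl.*, 2021. Section numbers refer to arXiv:1811.03521.

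Won, J.-H., Zhang, T., and Zhou, H. Orthogonal trace-sum maximization: Tightness of the semidefinite relaxation and guarantee of locally optimal solutions. *SIAM J. Optim.*, 2022.

Zhang, T. Tightness of the semidefinite relaxation for orthogonal trace-sum maximization. arXiv:1911.08700, 2019.

Zhong, Y. and Boumal, N. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.

# Appendices

The optimization problems and the law of $W$ are invariant under blockwise orthogonal changes of basis. We therefore assume that $G_i=G_0:=(I_k;0)$ for every $i$.

## A. Proof of Lemma 2.2

For any feasible $U$,
$$\langle T_i,U_{ii}\rangle=r\tau_i+\langle O_i(\Lambda_i-\tau_iI)O_i^\top,U_{ii}\rangle\le\operatorname{tr}\Lambda_i.$$
Summing gives $\langle C,U\rangle/n\le\mathrm{OPT}/n-\langle L,U\rangle$. Thus $L\succeq0$ implies tightness.

If also $\dim\ker L=r$, every optimal $U$ has the form $OXO^\top$. The constraints give $X\preceq I_r$ and $\operatorname{tr}X=r$, so $X=I_r$.

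Conversely, suppose $OO^\top$ solves (1). The point $(r/d)I$ is strictly feasible, so the KKT conditions hold. There are $z_i\in\mathbb R$ and $M_i\succeq0$ such that
$$L':=\operatorname{BlkDiag}(z_iI+M_i)-C/n\succeq0,\qquad L'O=0,\qquad M_i(I-O_iO_i^\top)=0.$$
These equations force $M_i=O_i(\Lambda_i-z_iI)O_i^\top$, so $z_i\le\tau_i$. Hence
$$L-L'=\operatorname{BlkDiag}\big((\tau_i-z_i)(I-O_iO_i^\top)\big)\succeq0.\qquad\square$$

## B. Proof of Lemma 3.5

Put $Z=\Pi WG/\sqrt n$, so that

$$CG/n=GH+sZ.\tag{9}$$

Let $K=\min(s^{-1/4},n^{1/4})$. Since $s\to0$, we have $K\to\infty$ and $K^2s\to0$. Define the truncated blocks $\hat Z_i=Z_i\mathbf 1\{\|Z_i\|_F\le K\}$.

**Lemma B.1.** *Let $K_0=3\sqrt d$.*

*(a) W.h.p. $\|W\|_2\le K_0\sqrt n$. Also, $H-D=o(sn^{-1/4})$.*

*(b) We have $\|Z-\hat Z\|_{\rm av}=o(1)$, $\operatorname{av}_iZ_i=o(1)$ and $\operatorname{av}_i\operatorname{vec}(Z_i)\operatorname{vec}(Z_i)^\top=I+o(1)$. The last two statements also hold for $\hat Z$.*

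*(c) Uniformly in $Q\in O_{k,m}$,*
$$\operatorname{av}_i\lambda_{\min}\big(\operatorname{sym}(Q^\top G_0^\top Z_iQ)\big)=-\kappa_m+o(1).$$

*Proof.* Part (a) follows from the standard GOE norm bound and $H-D=sB/\sqrt n$.

By orthogonal invariance, $Z$ has the law of $\Pi Z'$, where $Z'$ is standard Gaussian. The blocks of $\Pi Z'$ and $Z'$ differ by one common matrix of size $o(1)$. The law of large numbers gives the two moment statements and $\operatorname{av}_i\|Z_i\|_F^4=O(1)$. Thus $\|Z-\hat Z\|_{\rm av}^2=O(K^{-2})$, which proves (b).

For (c), the $i$-th term is $2\|Z_i\|_F$-Lipschitz in $Q$ and $1$-Lipschitz in $Z_i$. Apply the law of large numbers on a fixed finite net, then let its mesh tend to zero. $\square$

Part (b) evaluates averages of linear and quadratic functions of $Z_i$ uniformly over bounded coefficients. Those coefficients may therefore depend on $W$.

**Step 1: An expansion for both problems.** Call $V$ *admissible* if $\|V_i\|_2\le1$ and $\|V_i\|_F^2=r$ for all $i$, with any number of columns. The feasible points of (1) are exactly the matrices $VV^\top$ with $V$ admissible. Write
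$$f(V)=\langle V,CV\rangle/n^2,\qquad A=G^\top V/n,\qquad\xi=V-GA.$$
Then $G^\top\xi=0$, $\|A\|_2\le1$ and $\|A\|_F^2=r-\|\xi\|_{\rm av}^2$. By (9),
$$f(V)=\langle H,AA^\top\rangle+2s\operatorname{av}_i\langle Z_iA,\xi_i\rangle+O(s\|\xi\|_{\rm av}^2).$$

Since $0\preceq AA^\top\preceq I$, we have $\langle H-\lambda_rI,AA^\top\rangle\le h-r\lambda_r$. Equivalently,
$$\langle H,AA^\top\rangle\le h-\lambda_r\|\xi\|_{\rm av}^2.$$
Let $A_*\in O_{k,r}$ consist of the leading eigenvectors of $H$, in order. Then $f(GA_*)=h$, so an optimizer of either problem has $f(V)\ge h$. As $\lambda_r=1+o(1)$, it must satisfy $\|\xi\|_{\rm av}=O(s)$.

For every admissible $V$ with $\|\xi\|_{\rm av}=O(s)$, we obtain

$$f(V)=\langle H,AA^\top\rangle+2s\operatorname{av}_i\langle\hat Z_iA,\xi_i\rangle+o(s^2).\tag{10}$$

**Step 2: Upper bound.** Let $V=O$ maximize (OTSM). Set $\Xi=\operatorname{av}_i\xi_i^\top\xi_i$ and $H'=\bar A^\top H\bar A$. Then $A=\bar A(I-\Xi)^{1/2}=\bar A+O(s^2)$, and
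$$\langle H,AA^\top\rangle=\operatorname{tr}H'-\operatorname{av}_i\langle\xi_i,\xi_iH'\rangle.$$
Hence $\operatorname{tr}H'\ge h-O(s^2)$. Interlacing gives $\lambda_a(H')\le\lambda_a$, so $\lambda_a(H')=\lambda_a+O(s^2)$.

Rotate $O$ so that $H'$ is diagonal with decreasing entries. Then $H'=D_r+o(1)$, and (10) becomes

$$f(O)=\operatorname{tr}H'+\operatorname{av}_iq_i(\xi_i)+o(s^2),\qquad q_i(\zeta)=2s\langle\hat Z_i\bar A,\zeta\rangle-\langle\zeta,\zeta D_r\rangle.\tag{11}$$

This formula holds for any feasible $O$ with $\|\xi\|_{\rm av}=O(s)$ and $H'=D_r+o(1)$.

Let $sY_i$ maximize $q_i$ on the tangent space $\{\zeta:\operatorname{sym}(\bar A^\top G_0^\top\zeta)=0\}$. The matrix $Y_i$ is a bounded linear function of $\hat Z_i$. Lemma B.1(b) and rotational invariance give $\operatorname{av}_iq_i(sY_i)=vs^2+o(s^2)$, where
$$v=\mathbb E\max_{\operatorname{sym}(J^\top Y)=0}\big(2\langle X,Y\rangle-\langle Y,YD_r\rangle\big).$$
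Here $J=(I_r;0)\in\mathbb R^{d\times r}$ and $X$ is a $d\times r$ standard Gaussian matrix. If $D_r=I_r$, then $v$ is the dimension $dr-r(r+1)/2$ of the tangent space.

The gradient of $q_i$ at $sY_i$ is normal to that space. It therefore equals $2sG_0\bar AS_i$, with $S_i$ symmetric and $O(K)$. By concavity,
$$q_i(\xi_i)\le q_i(sY_i)+2s\langle S_i,\operatorname{sym}(\bar A^\top G_0^\top\xi_i)\rangle.$$
The constraint $O_i^\top O_i=I$ reads
$$2\operatorname{sym}(A^\top G_0^\top\xi_i)=\Xi-\xi_i^\top\xi_i.$$
The last term in the concavity bound thus has average $O(Ks^3)=o(s^2)$. Consequently,

$$f(O)\le\operatorname{tr}H'+vs^2+o(s^2).\tag{12}$$

**Step 3: Lower bound.** Define $Y_i$ as above with $A_*$ in place of $\bar A$. Tangency shows that
$$O_i=(G_0A_*+sY_i)(I+s^2Y_i^\top Y_i)^{-1/2}=G_0A_*+sY_i+O(K^2s^2)$$
is feasible. Since $\operatorname{av}_iY_i=o(1)$, this point has $\bar A=A_*+o(s)$ and $\|\xi-sY\|_{\rm av}=o(s)$.

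The matrix $A_*$ is a critical point of $Q\mapsto\operatorname{tr}(Q^\top HQ)$ on $O_{k,r}$. Hence $\operatorname{tr}H'=h+o(s^2)$, and (11) gives the value $h+vs^2+o(s^2)$.

Together with (12), this proves the formula for OPT. It also shows that every maximizer satisfies $0\le h-\operatorname{tr}H'=o(s^2)$.

**Step 4: Proof of (6).** Write $H$ in an orthonormal basis extending $\bar A$. Call its diagonal blocks $H',H''$ and its off-diagonal block $E$. Interlacing gives
$$\lambda_a(H')\le\lambda_a,\qquad\lambda_j(H'')\ge\lambda_{r+j}.$$
In each family, the differences sum to $h-\operatorname{tr}H'=o(s^2)$. Each difference is therefore $o(s^2)$. It follows that
$$2\|E\|_F^2=\|H\|_F^2-\|H'\|_F^2-\|H''\|_F^2=o(s^2).$$
Since $\lambda_a=\mu_a+o(s)$, all three statements in (6) follow. $\square$

## C. Proof of Lemma 3.6

We apply leave-one-out to a family of contractions, and then show that every maximizer is one of their fixed points. We work on the event $\|W\|_2\le K_0\sqrt n$.

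**Step 1: The contractions.** Let $\rho$ act blockwise, sending $Y_i$ to the Euclidean projection of $2Y_i$ onto the operator-norm unit ball. This map is $2$-Lipschitz. It returns the polar factor of $Y_i$ whenever $\sigma_{\min}(Y_i)\ge1/2$.

Let
$$\mathcal Q=\{Q\in\mathbb R^{k\times r}:\sigma_{\min}(Q)\ge3/4,\ \|Q\|_2\le\mu_1\}.$$
For $Q\in\mathcal Q$, the map
$$X\mapsto\rho\big(GQ+\tfrac\sigma nWX+K_0sX\big)$$
has Lipschitz constant at most $4K_0s\le1/2$ for large $n$. Its unique fixed point $X(Q)$ satisfies

$$\|X(Q)-X(Q')\|_F\le4\sqrt n\,\|Q-Q'\|_F.\tag{13}$$

**Step 2: Leave-one-out.** Let $W^{(j)}$ be $W$ with its $j$-th block row and column set to zero. Define $X^{(j)}(Q)$ using $W^{(j)}$ in place of $W$, and set it to zero if $\|W^{(j)}\|_2>K_0\sqrt n$. It is independent of $W-W^{(j)}$, and its blocks have operator norm at most one.

Conditionally on $W^{(j)}$, the $j$-th block of $(W-W^{(j)})X^{(j)}$ has centered Gaussian entries of variance at most $2n$. The remaining blocks have total Frobenius norm at most $\sqrt r\|W\|_2$.

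Take an $n^{-1}$-net of $\mathcal Q$ of polynomial size. A union bound gives, simultaneously for all $j$ and all points of the net,
$$\|(W-W^{(j)})X^{(j)}\|_F=O(\sqrt{n\log n}).$$
Since $\|W^{(j)}\|_2\le\|W\|_2$, the contraction property yields
$$\|X-X^{(j)}\|_F\le\tfrac{4\sigma}n\|(W-W^{(j)})X^{(j)}\|_F=o(1).$$
Also,
$$(WX)_j=\big((W-W^{(j)})X^{(j)}\big)_j+\big(W(X-X^{(j)})\big)_j.$$
Thus $\|WX(Q)\|_\infty=O(\sqrt{n\log n})$ on the net, and by (13) on all of $\mathcal Q$.

It follows that $Y':=GQ+\frac\sigma nWX+K_0sX$ has blocks $G_0Q+o(1)$, uniformly in $i$ and $Q$. Hence $X_i\in O_{d,r}$ and $Y_i'=X_iS_i$ with $S_i\succeq I/2$.

**Step 3: Identification.** Let $O$ be a maximizer and take $Q=DA$. By (6), $Q=\bar AD_r+o(1)$, so $Q\in\mathcal Q$ w.h.p.

The quadratic form of $C/n+K_0sI$ is convex, and $O$ maximizes it on the feasible set. Therefore $O$ also maximizes its linearization at $O$. With $Y=GQ+\frac\sigma nWO+K_0sO$, this gives $\langle Y,O-X\rangle\ge0$.

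On the other hand,
$$\langle Y',X-O\rangle=\tfrac12\sum_i\operatorname{tr}\big(S_i(X_i-O_i)^\top(X_i-O_i)\big)\ge\tfrac14\|X-O\|_F^2.$$
Adding the two inequalities gives
$$\tfrac14\|X-O\|_F^2\le\langle Y'-Y,X-O\rangle\le2K_0s\|X-O\|_F^2.$$
Thus $O=X$. Both conclusions now follow from $Y_i=G_0\bar AD_r+o(1)$. $\square$

## D. Proofs of Proposition 3.7, Theorem 3.3 and Corollary 3.4

**Step 1: Coordinates.** Let $w$ be a unit vector with $\bar A^\top w=0$. Choose $R\in O_{k,k}$ whose first $r+1$ columns are $(\bar A,w)$. Change basis by $R$ in $\mathbb R^k$ and by $R\oplus I_{d-k}$ in each block.

This leaves $G$ unchanged. It replaces $H$ by $R^\top HR$ and $Z_i$ by $(R\oplus I)^\top Z_iR$. Lemma B.1(b) and (c) hold uniformly over such changes. We may thus assume $G_0\bar A=J$ and $w=e_{r+1}$, and all errors below are uniform in $w$. We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$.

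Let $F=CO/n$ and $F_0=JD_r$. By (9), $F=(GH+sZ)A+\frac\sigma nW\xi$. Lemmas 3.5 and 3.6 therefore give

$$F_i=F_0+sZ_i\bar A+\epsilon_i,\qquad\|\epsilon\|_{\rm av}=o(s),\qquad\max_i\|F_i-F_0\|_F=o(1).\tag{14}$$

In particular, a Taylor remainder of size $O(\|F_i-F_0\|_F^2)$ is $o(s)$ in $\|\cdot\|_{\rm av}$.

Moreover, $\Lambda_i=O_i^\top F_i=D_r+o(1)$ is positive definite. Hence $F_i=O_i\Lambda_i$ is a polar decomposition, and
$$\tau_i=\sigma_{\min}(F_i),\qquad T_i=\tau_iI+\Phi(F_i),$$
where
$$\Phi(Y)=\big((YY^\top)^{1/2}-\sigma_{\min}(Y)I\big)_+$$
and $(\cdot)_+$ is the positive part of a symmetric matrix. Uniformly in $i$, we have $T_i=T_0+o(1)$, with $T_0=\operatorname{diag}(\mu_1,\dots,\mu_r,1,\dots,1)$.

**Step 2: The Schur complement.** In operator norm,
$$\Pi L\Pi=\Pi(I_n\otimes T_0)\Pi+o(1).$$
This is positive definite on the range of $\Pi$, so (7) is defined. The identity $LO=0$ gives $NA=0$, and thus $N\bar A=0$.

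For $j\in\{r,r+1\}$, define
$$u_i=(T_i-I)e_j-sZ_ie_j.$$
By (9), $\Pi LGe_j=\Pi u$. Since $I_n\otimes T_0$ commutes with $\Pi$,

$$N_{jj}=\operatorname{av}_i(T_i)_{jj}-H_{jj}-\operatorname{av}_i\big\langle(\Pi u)_i,T_0^{-1}(\Pi u)_i\big\rangle+o(\|u\|_{\rm av}^2).\tag{15}$$

First-order eigenvalue perturbation, applied to $(F_0+E)^\top(F_0+E)$, gives

$$\sigma_{\min}(F_0+E)=1+\lambda_{\min}(\operatorname{sym}E_{[m]})+O(\|E\|_F^2).\tag{16}$$

Here $E_{[m]}$ is the submatrix with row and column indices $r-m+1,\dots,r$.

**Step 3: The case $m\ge2$.** By (14), (16) and Lemma B.1(c),
$$\operatorname{av}_i\tau_i=1-\kappa_ms+o(s),\qquad\operatorname{av}_i(\tau_i-1)^2=O(s^2).$$
We have $O_i^\top w=\xi_i^\top w$ and $T_i-\tau_iI=O_i(\Lambda_i-\tau_iI)O_i^\top$. For $j=r+1$, it follows that
$$\operatorname{av}_i(T_i)_{jj}=\operatorname{av}_i\tau_i+O(s^2),\qquad\|u\|_{\rm av}=O(s).$$
Substituting in (15) gives
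$$w^\top Nw=1-\kappa_ms-w^\top Hw+o(s).$$
Minimize over $w$, using (6) and $\lambda_r=1+o(s)$. The minimum is $\gamma-\kappa_ms+o(s)$, as required.

**Step 4: The case $m=1$.** Near $F_0$, the map $\Phi$ is smooth and has constant rank $r-1$. This is because the largest $r-1$ eigenvalues of $F_0F_0^\top$ are separated from the rest. If $r=1$, then $\Phi=0$ and the sums over $a<r$ below are empty.

For $a<r$ and $j\in\{r,r+1\}$, the first-order change of $(YY^\top)_{aj}$ at $Y=F_0$ in the direction $E$ is
$$\mu_aE_{ja}+\mathbf 1\{j=r\}E_{ar}.$$
By the divided-difference formula for matrix functions (Bhatia, 1997, Section V.3), the first-order change of $\Phi_{aj}$ is this quantity times $(\mu_a-1)/(\mu_a^2-\mathbf 1\{j=r\})$. The entries $\Phi_{bj}$ with $b\ge r$ have zero first derivative.

Write $z_{ab}$ for the entries of $Z_i$, suppressing $i$. Up to errors that are $o(s)$ in $\|\cdot\|_{\rm av}$, (14) and (16) give
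$$\tau_i=1+sz_{rr},\qquad\Phi(F_i)e_j=s\sum_{a<r}\ell_{aj}e_a,$$
where
$$\ell_{ar}=\frac{z_{ar}+\mu_az_{ra}}{\mu_a+1},\qquad\ell_{a,r+1}=\frac{\mu_a-1}{\mu_a}\,z_{r+1,a}.$$
With the same accuracy,
$$u_i=s\Big(z_{rr}e_j+\sum_{a<r}\ell_{aj}e_a-Z_ie_j\Big).$$
In particular, $\operatorname{av}_iu_i=o(s)$, so $\|\Pi u-u\|_{\rm av}=o(s)$.

To obtain the second-order term of $\Phi_{jj}$, use $\Phi_{jj}=(\Phi e_j)^\top\Phi^\dagger(\Phi e_j)$. The pseudoinverse $\Phi^\dagger$ is continuous near $F_0$ because the rank is constant. Hence (15) and Lemma B.1(b) yield

$$N_{jj}=\operatorname{av}_i\tau_i-H_{jj}+\beta_js^2+o(s^2),\tag{17}$$

where, for independent standard Gaussian $z_{ab}$,
$$\beta_j=\sum_{a<r}\left[\frac{\mathbb E\ell_{aj}^2}{\mu_a-1}-\frac{\mathbb E(\ell_{aj}-z_{aj})^2}{\mu_a}\right]-\mathbb E(z_{rr}-z_{jj})^2-(d-r).$$

Evaluating the variances gives
$$\begin{aligned}\beta_r&=\sum_{a<r}\left[\frac{\mu_a^2+1}{(\mu_a-1)(\mu_a+1)^2}-\frac{2\mu_a}{(\mu_a+1)^2}\right]-(d-r),\\ \beta_{r+1}&=\sum_{a<r}\left[\frac{\mu_a-1}{\mu_a^2}-\frac{(\mu_a-1)^2}{\mu_a^3}-\frac1{\mu_a}\right]-2-(d-r).\end{aligned}$$
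Their difference $\beta_r-\beta_{r+1}$ is the constant $c_D$ in (5).

Since $N\bar A=0$, we know that $N_{rr}=0$ exactly. Subtracting the two instances of (17) cancels the unknown average of the $\tau_i$:
$$w^\top Nw=H_{rr}-w^\top Hw-c_Ds^2+o(s^2).$$
By (6), the minimum over $w$ is $\gamma-c_Ds^2+o(s^2)$. This proves Proposition 3.7. $\square$

*Proof of Theorem 3.3.* By the Schur complement criterion, $L\succeq0$ if and only if $N\succeq0$, and the two kernels have equal dimension.

If $\gamma\ge(1+\varepsilon)\theta$, Proposition 3.7 shows that $N\succeq0$ with kernel of dimension $r$. If $\gamma\le(1-\varepsilon)\theta$, it shows that $N$ has a negative eigenvalue. Since $r<k\le d$, Lemma 2.2 completes the proof. $\square$

*Proof of Corollary 3.4.* Weyl's inequality gives $|\gamma-\Delta|\le2\sigma\|B\|_2/n$. If $m\ge2$, this is $o(\theta)$. If $m=1$, then
$$\frac\sigma n=\frac{\sqrt{\theta\Delta}}{\sqrt{c_Dn\Delta}}=o(\theta+\Delta).$$
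In both cases $\gamma=\Delta+o(\theta+\Delta)$. Since $\sigma_*$ solves $\theta=\Delta$, Theorem 3.3 gives the result. $\square$

## E. Proof of Theorem 3.8

Define
$$\varphi(P)=\langle H,P\rangle+s^2\big(dr-\|P\|_F^2/r\big).$$
We show that $\mathrm{SDP}/n^2=\max_{\mathcal F}\varphi+o(s^2)$.

**Step 1: Upper bound.** Let $U=VV^\top$ be optimal, with $A$ and $\xi$ as in Appendix B. Set
$$P=AA^\top+t(I-AA^\top),\qquad t=\frac{\|\xi\|_{\rm av}^2}{k-r+\|\xi\|_{\rm av}^2}.$$
Then $P\in\mathcal F$ and $P-AA^\top=O(s^2)$. As $H=I+o(1)$,
$$\langle H,AA^\top\rangle=\langle H,P\rangle-\|\xi\|_{\rm av}^2+o(s^2).$$

Put

$$z_i=\langle G_0A,\hat Z_iA\rangle/r,\qquad Y_i=\hat Z_iA-z_iG_0A.\tag{18}$$

Lemma B.1(b) gives $\operatorname{av}_iz_i^2=\|P\|_F^2/r^2+o(1)$ and
$$\|Y\|_{\rm av}^2=dr-\|P\|_F^2/r+o(1).$$

The trace constraint reads $2\langle G_0A,\xi_i\rangle=\|\xi\|_{\rm av}^2-\|\xi_i\|_F^2$. Since $z_i=O(K)$, replacing $\hat Z_iA$ by $Y_i$ in (10) costs $O(Ks^3)=o(s^2)$. Therefore

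$$f(V)=\langle H,P\rangle+\operatorname{av}_i\big(2s\langle Y_i,\xi_i\rangle-\|\xi_i\|_F^2\big)+o(s^2)\le\varphi(P)+o(s^2).\tag{19}$$

**Step 2: Lower bound.** Let $P_*$ maximize $\varphi$ on $\mathcal F$. We move it slightly inward so that the operator-norm constraints have slack. Set
$$\alpha=2kKs,\qquad A_0=\big((1-\alpha)P_*+\alpha\tfrac rkI\big)^{1/2}.$$
Then $\|A_0\|_F^2=r$ and $\|A_0\|_2\le1-Ks$.

Define $Y_i$ by (18) with $A_0$ in place of $A$. It is the orthogonal projection of $\hat Z_iA_0$ onto the complement of $G_0A_0$, so $\|Y_i\|_F\le K$. It follows that
$$V_i=\frac{G_0A_0+sY_i}{\sqrt{1+s^2\|Y_i\|_F^2/r}}$$
is admissible. This point has $A=A_0+o(s)$ and $\|\xi-sY\|_{\rm av}=o(s)$.

We have $AA^\top-P_*=O(Ks)$, $H-I=o(sn^{-1/4})$ and $K\le n^{1/4}$. Hence
$$\langle H,AA^\top\rangle=r-\|\xi\|_{\rm av}^2+\langle H-I,AA^\top\rangle=\langle H,P_*\rangle-s^2\|Y\|_{\rm av}^2+o(s^2).$$
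Since $\langle\hat Z_iA_0,Y_i\rangle=\|Y_i\|_F^2$, formula (10) gives $f(V)=\varphi(P_*)+o(s^2)$.

**Step 3: The gap and the solution.** Subtract the value of OPT in Lemma 3.5 and substitute $H=I+\sigma B/n$. This proves (8).

Up to a term independent of $P\in\mathcal F$,
$$\varphi(P)=-\frac{s^2}r\Big\|P-\frac{rB}{2\sigma}\Big\|_F^2.$$
Thus $P_*=\operatorname{Proj}_{\mathcal F}(rB/(2\sigma))$, and
$$\varphi(P_*)-\varphi(P)\ge\frac{s^2}r\|P-P_*\|_F^2\qquad(P\in\mathcal F).$$
By (19) and Step 2, the matrix $P$ of Step 1 equals $P_*+o(1)$. Finally, $G^\top UG/n^2=AA^\top=P+O(s^2)$. $\square$

## F. Proof of Theorem 3.9

Put $d'=d-k$, $r'=r-k$ and $\nu=nd'$. Let $W'\sim\mathrm{GOE}(\nu)$ be the restriction of $W$ to the last $d'$ coordinates of each block.

The nuclear norm is at most the sum of the column norms. The strict form of Jensen's inequality therefore gives $\mathbb E\|X\|_*<r'\sqrt{d'}$, so $\eta>0$.

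**Step 1: Reduction to pure noise.** Let $O$ be a maximizer. After a right rotation, $G^\top O/n=(S,0)$ with $0\preceq S\preceq I_k$. The noise term at every feasible point is $O(sn^2)$. Comparison with a feasible point whose first $k$ columns are $G$ gives
$$\mu_k(k-\operatorname{tr}S^2)\le\langle D,I-S^2\rangle=O(s).$$

Split $O=(O',O'')$ into its first $k$ and last $r'$ columns. Then
$$\|O'-G\|_{\rm av}^2=2(k-\operatorname{tr}S)\le2(k-\operatorname{tr}S^2)=O(s).$$
The top $k$ rows of $O_i''$ form $E_i=(G_0-O_i')^\top O_i''$, so $\|E\|_{\rm av}=O(\sqrt s)$. The remaining rows have Gram matrix $I-E_i^\top E_i$. They are therefore within $\|E_i\|_F$ of some $Q_i\in O_{d',r'}$.

Thus $O$ is within $O(\sqrt s)$, in $\|\cdot\|_{\rm av}$, of the point with blocks $\operatorname{BlkDiag}(I_k,Q_i)$. Writing $b=n^2\operatorname{tr}D+\sigma n\operatorname{tr}B$, we obtain

$$\mathrm{OPT}\le b+\sigma\max_{Q\in O_{d',r'}^n}\langle Q,W'Q\rangle+O(\sigma n^{3/2}\sqrt s).\tag{20}$$

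**Step 2: The pure-noise optimum.** For $Q,\tilde Q\in O_{d',r'}^n$,
$$\mathbb E\big(\langle Q,W'Q\rangle-\langle\tilde Q,W'\tilde Q\rangle\big)^2=4\big(n^2r'-\|Q^\top\tilde Q\|_F^2\big)\le4n\|Q-\tilde Q\|_F^2.$$
The inequality is equivalent to $\|nI-Q^\top\tilde Q\|_F^2\ge0$.

The right side is the increment variance of $2\sqrt n\sum_i\langle X_i,Q_i\rangle$, where the $X_i$ are independent copies of $X$. By the Sudakov–Fernique inequality (Vershynin, 2018), the expected maximum in (20) is at most $2n^{3/2}\mathbb E\|X\|_*$.

That maximum is an $O(n)$-Lipschitz function of standard Gaussian variables. Gaussian concentration therefore gives

$$\mathrm{OPT}\le b+\sigma n^{3/2}\big(2\mathbb E\|X\|_*+O(\sqrt s)+o(1)\big).\tag{21}$$

**Step 3: A better SDR point.** Fix $\varepsilon\in(0,1)$, and let $P$ project onto the leading $\lfloor\varepsilon\nu\rfloor$ eigenvectors of $W'$. Its range is a uniformly random subspace. For each fixed unit vector $x$, the beta-distributed variable $x^\top Px$ concentrates exponentially around $\varepsilon$. Polarization and a union bound give $\max_i\|P_{ii}-\varepsilon I\|_2=o(1)$.

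Set
$$Y=\frac P{\varepsilon(1+\varepsilon)}+\operatorname{BlkDiag}\Big(I-\frac{P_{ii}}{\varepsilon(1+\varepsilon)}\Big).$$
W.h.p. the second term is positive semidefinite with trace at most $2\varepsilon\nu$. Thus $Y\succeq0$ and $Y_{ii}=I_{d'}$. By the semicircle law and $\|W'\|_2=O(\sqrt\nu)$, w.h.p.
$$\langle W',Y\rangle\ge(2-\delta_\varepsilon)\nu^{3/2},$$
where $\delta_\varepsilon\to0$ as $\varepsilon\to0$.

Embed $Y$ in the last $d'$ coordinates of the blocks. Then $U=GG^\top+(r'/d')Y$ is feasible for (1), so

$$\mathrm{SDP}\ge b+\sigma n^{3/2}(2-\delta_\varepsilon)r'\sqrt{d'}.\tag{22}$$

Choose $\varepsilon$ and $c_0$ small enough and compare (21) with (22). This proves the first bound.

**Step 4: Sum of squares.** We use Theorem 1.2 of Ghosh et al. (2020). It states that there is $\delta>0$ such that, w.h.p. over $W'\sim\mathrm{GOE}(\nu)$, some degree-$\nu^\delta$ pseudo-expectation for the constraints $x_j^2=1$, $j\in[\nu]$, satisfies
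$$\tilde{\mathbb E}[x^\top W'x]\ge(2-o(1))\nu^{3/2}.$$

When $r'=1$, split $x$ into blocks $x^{(i)}$ of length $d'$ and substitute
$$O_i=\operatorname{BlkDiag}\big(I_k,\ x^{(i)}/\sqrt{d'}\big).$$
This substitution is affine, and every entry of $O_i^\top O_i-I$ becomes a linear combination of the polynomials $x_j^2-1$. It therefore defines a feasible functional of the same degree for (OTSM). Its value is at least $b+\sigma n^{3/2}(2-o(1))\sqrt{d'}$. Comparison with (21) completes the proof. $\square$

## G. Proof of Theorem 3.1

Part (3) and the case $r>k$ of part (1) follow from Theorem 3.9. For $2\le r<k$, the right side of (8) is at least $(r-1)(r+2)/2-o(1)$. This proves the rest of part (1).

For part (2), we have $m=1$, $c_D=2$ and
$$\frac\gamma\theta=\frac{\lambda_1(B)-\lambda_2(B)}{2\sigma}.$$
The GOE gap is almost surely positive and has a continuous distribution. Theorem 3.3 therefore gives the limit when $\sigma_\infty<\infty$.

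If $\sigma_\infty=\infty$, taking $P=I/k$ in (8) gives the lower bound $1-1/k-o(1)$. The probability of tightness then tends to zero.

For $k=2$,
$$\Big(\frac{\lambda_1(B)-\lambda_2(B)}2\Big)^2=\Big(\frac{B_{11}-B_{22}}2\Big)^2+B_{12}^2$$
is chi-squared with two degrees of freedom. It exceeds $\sigma_\infty^2$ with probability $e^{-\sigma_\infty^2/2}$. $\square$
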